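# Dual clustering: the worst-case Lipschitz distance to a hierarchy for the rows and the columns of a 0/1 matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.**
A 0/1 matrix of documents against key words gives two metric spaces, and Hazewinkel asked what a good classification of the one says about the other. This paper answers that question for hierarchical classification, measured by Lipschitz distance, in the worst case over weightings. If the documents are within Lipschitz distance $\delta$ of a hierarchy for every weighting of the key words, then the key words are within $25(\delta+4)^2$ of a hierarchy for every weighting of the documents (section 4). The exponent 2 cannot be lowered (section 5). Behind this is a theorem on chaining: if the longest staircase (half-graph) in the matrix has length $s\ge2$, then single link clustering distorts any weighted Hamming distance by a factor of at most $s^{O(\log s)}$. The bounds that can be extracted from the literature are exponential in a power of $s$. There is no such duality for one fixed weighting (section 2), nor for general tree metrics (section 6).

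*Mathematics Subject Classification:* 05C05, 05D10, 54E35, 62H30.

*Key words & phrases:* dual clustering, single link clustering, chaining, Lipschitz distance, ultrametric, Hamming distance, Guttman scale, half-graph, stable relation.

## 1. The mathematical problem.

In [7, section 13] Hazewinkel points out that the metrics on documents and on key words come from one incidence matrix, so that the two classification problems ought to be related. The same paper supplies a measure of how well a space can be classified, the Lipschitz distance to the nearest hierarchy. The problem here is to find how that quantity behaves when the matrix is transposed. All logarithms are to base 2.

**1.1. Incidence matrices.**
Let $A$ be a finite 0/1 matrix with rows $X$ (documents) and columns $Y$ (key words). A row is identified with the set of columns in which it has a 1. Rows and columns may be repeated. A *weighting* of the columns is a function $w:Y\to[0,\infty)$. It gives the distance

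$$d_w(x,x')=w(x\triangle x')=\sum_{y\in x\triangle x'}w(y).\tag{1.1.1}$$

Rows at distance zero are identified. The transposed matrix is written $A^T$.

**1.2. The distance to a hierarchy.**
The Lipschitz distance between two metrics $d,d'$ on a finite set is $\log(\max(d/d')\cdot\max(d'/d))$. By a *hierarchy* I mean an ultrametric, that is, the metric of a classification tree of constant depth.

Let $\operatorname{sas}(x,x')$ be the least $r$ such that $x$ and $x'$ are joined by a sequence with steps of length at most $r$. This is the ultrametric produced by single link clustering. Put

$$\operatorname{dsq}(X,d)=\max_{x\ne x'}\frac{d(x,x')}{\operatorname{sas}(x,x')},\tag{1.2.1}$$

with value 1 for a one point space. By [7, Theorems 8.3.4 and 8.4.1], the least Lipschitz distance from $d$ to a hierarchy is $\log\operatorname{dsq}(X,d)$, and single link clustering attains it. Define

$$\delta(A)=\sup_w\ \log\operatorname{dsq}(X,d_w).\tag{1.2.2}$$

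Thus $\delta(A)$ is small when the documents can be classified well whatever importance is given to the various key words. The hierarchy may depend on the weighting.

**1.3. Staircases.**
A *staircase of length $k$* consists of rows $x_0,\dots,x_k$ and columns $y_1,\dots,y_k$ such that

$$y_j\in x_i\iff j\le i.\tag{1.3.1}$$

This is a Guttman scale [3], also known as a half-graph. Let $s(A)$ be the greatest length of a staircase in $A$. It is zero only if all rows are equal. We have

$$s(A)\le 2^{\delta(A)},\qquad s(A^T)\le s(A)+1.\tag{1.3.2}$$

For the first inequality, give $y_1,\dots,y_k$ weight 1 and the other columns weight 0. For the second, note that $y_k,\dots,y_1$ and $x_{k-1},\dots,x_1$ form a staircase of length $k-1$ in the transpose, and apply this to $A^T$.

The results can now be stated.

**1.4. Theorem** (duality). *For every finite 0/1 matrix,*

$$\delta(A^T)\le 25\,(\delta(A)+4)^2 .$$

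**1.5. Theorem** (chaining comes from staircases). *For every finite 0/1 matrix with $s=s(A)\ge1$,*

$$\log s\le\delta(A)\le 25\,(\log s+4)^2 .$$

**1.6. Theorem** (the exponent is 2). *For every sufficiently large integer $L$ there is a 0/1 matrix $A$ with*

$$\delta(A)\ge L^2/\log L,\qquad \delta(A^T)\le 10L,\qquad \log s(A)\le 10L .$$

So in 1.4 and 1.5 the exponent 2 cannot be replaced by a smaller one, whatever the constants. A logarithmic factor remains between the upper and lower bounds.

The lower bounds use only the weights 0 and 1. All three theorems therefore remain true if the supremum in (1.2.2) is taken only over selections of columns.

A special case concerns paths in the cube. A *route* on a set $Y$ is a sequence of subsets, starting with $\emptyset$ and ending with $Y$, in which consecutive sets differ in at most one element. Regard these sets as the rows of a matrix.

**1.7. Corollary.** *Every route on $N$ elements contains a staircase of length at least $2^{\sqrt{\log N}/5-4}$. For all large $N$ there are routes on $N$ elements whose staircases all have length at most $2^{O(\sqrt{\log N\log\log N})}$.*

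## 2. Motivation and earlier work.

**2.1. Why all weightings.**
One fixed weighting gives no duality. Take a staircase of length $n$ and give each of its rows $n^2$ further columns that occur in no other row. With unit weights all distances between rows lie in $[2n^2,2n^2+n]$, so the rows have $\operatorname{dsq}\le1+1/(2n)$. The columns $y_i,y_j$ are at distance $|i-j|$, so the columns have $\operatorname{dsq}\ge n-1$. The private key words hide the structure on one side only. Letting the weights vary removes this effect.

**2.2. What was known.**
In [8] Hazewinkel studies which pairs of Hamming metrics come from one matrix, and how classification information can be carried from one side to the other. The nearest analogue of Theorem 1.5 that I know is due to Hanneke and Yang [4]: the doubling dimension of a set system is bounded over all weightings if and only if its star number is finite.

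I have not seen the quantity (1.2.2) studied. Some bound in terms of $s(A)$ does follow from a standard halving argument of stability theory, as used for instance in [10]. Suppose that a sequence of rows with steps of weight at most 1 leads from $\emptyset$ to a set of weight $N$. One of its rows splits that set nearly in half, and the same is true of each half. This gives a binary tree of splittings of depth $\log N-O(1)$.

The greatest depth of such a tree is the Littlestone dimension of $A^T$, also called the Shelah 2-rank. It is $2^{O(s)}$ by the theorem of Shelah and Hodges [9], and $O(s^6)$ by the recent paper [12]. This yields

$$\delta(A)=O(s^6),\qquad \delta(A^T)\le 2^{O(1+\delta(A))}.\tag{2.2.1}$$

Theorems 1.4 and 1.5 replace a power of $s$ by $\log^2s$, and an exponential by a square. No better bound on the Littlestone dimension could do this. The matrix with $k$ rows and all $2^k$ columns has $s=k-1$ and a tree of splittings of depth $k$.

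The same matrix shows that the Vapnik–Chervonenkis dimension and the Littlestone dimension can grow exponentially under transposition. For the duality of the latter see [5]. The distortion $2^{\delta(A)}$ grows only quasi-polynomially.

**2.3. The idea of the proof.**
Two staircases are joined into one of double length, at the cost of a factor polynomial in $s$ in the number of columns. The same accounting gives the bound $2^{c\sqrt{\log N}}$ of Erdős and Hajnal [2] in Ramsey theory. The difficulty here is that the rows of one staircase may behave arbitrarily on the columns of the other. Section 3 sorts the columns by how fast they change along a chain, which brings this interference under control. Section 4 carries out the doubling.

## 3. Chains and blocks.

**3.1. Definitions.**
A *chain* is a finite sequence of rows, and a *subchain* is a consecutive part of it. A chain *crosses* a set $B$ of columns if one of its end rows is disjoint from $B$ and the other contains $B$. It then also crosses every subset of $B$.

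Let $\kappa(A)$ be the supremum of $w(B)$ over all weightings $w$ and all sets $B$ that are crossed by a chain with steps of $d_w$-length at most 1. One may always take $w$ to vanish outside $B$.

**3.2. Lemma.** $2^{\delta(A)}\le\max\{1,2\kappa(A)\}$.

*Proof.* Let $d_w(x,x')>0$ and scale $w$ so that $\operatorname{sas}(x,x')=1$. A chain from $x$ to $x'$ with steps at most 1 crosses both $x\setminus x'$ and $x'\setminus x$. One of these sets has weight at least $d_w(x,x')/2$. q.e.d.

Until 4.3, sets of columns are measured by cardinality. Fix positive integers $Q$ and $h$. A chain is *admissible on $B$* if it has at most $2^h$ steps and consecutive rows differ in at most $Q$ elements of $B$. Its subchains are then admissible on all subsets of $B$.

**3.3. Lemma.** *Let the chain $P$ cross $B$ and be admissible on $B$, and let $b\ge Q$ be a real number. There are at most $h$ disjoint subsets of $B$, called strata, which cover all but at most $4b$ elements of $B$ and have the following property.*

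*Each stratum $H$ has three partitions into blocks. Each block $U$ has $|U|\ge b$. It comes with a subchain $P_U$ that crosses $U$, a domain $R_U\subset H$ and a reference set $z_U\subset H$, such that:*

*(i) every row $x$ of $P_U$ satisfies $|(x\triangle z_U)\cap R_U|\le4b$;*

*(ii) for all $c,c'\in H$ there are blocks $U\ni c$ and $V\ni c'$ such that $c'\in R_U$, $c\in R_V$, and exactly one of $c'\in z_U$ and $c\in z_V$ holds.*

Blocks from different partitions count as different, even if they are equal as sets.

*Proof.* Orient $P$ so that its first row is disjoint from $B$.

*The strata and the quiet blocks.* Call a subchain *small on* a set if any two of its rows differ in at most $4b$ elements of that set. Put $B_0=B$. Given $B_i$, choose a maximal collection of disjoint subsets $U\subset B_i$ such that $|U|\ge b$ and $U$ is crossed by a subchain $P_U$ that is small on $B_i$. Let $H_i$ be their union, and put $B_{i+1}=B_i\setminus H_i$.

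Two rows $x,x'$ of a subchain that is small on $B_i$ differ in fewer than $2b$ elements of $B_{i+1}$. Otherwise $(x\setminus x')\cap B_{i+1}$ or $(x'\setminus x)\cap B_{i+1}$ could be added to the collection. Hence two such subchains, placed end to end, form a subchain that is small on $B_{i+1}$.

Single steps are small on $B_0$. By induction, every subchain with at most $2^i$ steps is small on $B_i$. In particular $P$ is small on $B_h$. Since $P$ crosses $B_h$, it follows that $|B_h|\le4b$.

The strata are the nonempty sets among $H_0,\dots,H_{h-1}$. The sets $U$ that make up a stratum $H$ are its *quiet blocks*. For these put $R_U=H$, and let $z_U$ be the intersection of $H$ with the first row of $P_U$. Then (i) holds.

*The low blocks.* Start with $R=H$. If $|R|\ge3b$, follow $P$ up to the first row $x$ with $|x\cap R|\ge b$. Let $P_U$ be this initial part, and put

$$U=x\cap R,\qquad R_U=R,\qquad z_U=\emptyset .$$

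Every row of $P_U$ has fewer than $b+Q\le2b$ elements in $R$. So (i) holds, and $|R\setminus U|>b$. Replace $R$ by $R\setminus U$ and repeat. When $b\le|R|<3b$, finish with the block $U=R_U=R$, with $P_U=P$ and $z_U=\emptyset$. The domain of a low block contains that block and all later ones.

*The high blocks.* Do the same from the other end of $P$, with $R\setminus x$ in place of $x\cap R$ and with $z_U=H$.

It remains to prove (ii). Let $U,V$ be the quiet blocks of $c,c'$. If they do not satisfy (ii), then either both of $c'\in z_U$ and $c\in z_V$ hold, or neither does.

Suppose that both hold. By symmetry we may assume that the low block $U'$ of $c$ was chosen no later than that of $c'$. Then $c'\in R_{U'}$ and $c'\notin z_{U'}$, so $U',V$ satisfy (ii). If neither holds, use the high blocks in the same way. q.e.d.

## 4. From blocks to staircases.

**4.1. Ladders and lists.**
A *ladder of length $k$* is a sequence $(c_1,x_1),\dots,(c_k,x_k)$ of columns $c_i$ and rows $x_i$, not necessarily distinct, such that

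$$c_j\in x_i\ \text{ for } j<i,\qquad c_j\notin x_i\ \text{ for } j>i.\tag{4.1.1}$$

In a ladder of length $2k+1$, the odd numbered rows and the even numbered columns form a staircase of length $k$.

Suppose that each column $c$ has been given a list $\Lambda(c)$ of rows. A set $Z$ of columns *carries* the ladder if $c_i\in Z$ and $x_i\in\Lambda(c_i)$ for all $i$. In the next statement it is essential that the lists are short and are fixed before $Z$ is known.

**4.2. Proposition.** *Fix an integer $t\ge1$ and put*

$$M=2^{14t+11}h,\qquad \rho_r=2^{10(r-t)}\quad(0\le r\le t).$$

*Let $P$ cross $B$ and be admissible on $B$, where $|B|\ge QM^r$. Then each $c\in B$ can be given a list of at most $3^r$ rows of $P$, in such a way that every $Z\subset B$ with $|Z|\ge\rho_r|B|$ carries a ladder of length $2^r$.*

*Proof.* For $r=0$ give each column the first row of $P$. Let $r\ge1$, and assume the statement for $r-1$.

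Apply Lemma 3.3 with $b=|B|/M\ge QM^{r-1}$. The induction hypothesis applies to each block $U$ with its chain $P_U$, and gives lists $\Lambda_U(c)$ for $c\in U$. Let $\Lambda(c)$ be the union of the lists from the three blocks that contain $c$. Columns outside the strata get the empty list.

Let $|Z|\ge\rho_r|B|$, and suppose that $Z$ carries no ladder of length $2^r$.

*Choice of a stratum.* At most $4b\le|Z|/2$ elements of $Z$ lie outside the strata. The strata with $|Z\cap H|<\rho_r|H|/4$ together contain fewer than $|Z|/4$ elements of $Z$. So do the strata with $|Z\cap H|<|Z|/(4h)$. Hence there is a stratum $H$ for which $W=Z\cap H$ and $m=|W|$ satisfy

$$m\ge\frac{\rho_r|H|}{4},\qquad m\ge\frac{\rho_rMb}{4h}\ge512\cdot16^t\,b.\tag{4.2.1}$$

From now on all blocks are blocks of $H$.

*Rectangles.* For each ordered pair of blocks $U,V$ form the rectangle $S_{UV}\times T_{UV}$, where

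$$S_{UV}=W\cap U\cap R_V\cap z_V,\qquad T_{UV}=(W\cap V\cap R_U)\setminus z_U.\tag{4.2.2}$$

By 3.3(ii), for all $c,c'\in W$ one of $(c,c')$ and $(c',c)$ lies in a rectangle. So the areas of the rectangles add up to at least $m^2/2$. A given pair lies in at most 9 of them.

Call the rectangle *thick* if $|S_{UV}|\ge2\rho_{r-1}|U|$ and $|T_{UV}|\ge2\rho_{r-1}|V|$. We have $\sum_U|U|=3|H|$ and $\sum_U|W\cap U|=3m$. By (4.2.1), the rectangles that are not thick therefore have total area at most

$$2\cdot2\rho_{r-1}\cdot3|H|\cdot3m\le\frac{144}{1024}\,m^2<\frac{m^2}{4}.$$

So the thick rectangles have total area at least $m^2/4$.

*Bad pairs.* Say that $c$ *disturbs* $c'$ if there are a block $U\ni c$ and a row $x\in\Lambda_U(c)$ with $c'\in(x\triangle z_U)\cap R_U$. By 3.3(i), a column disturbs at most $3^r\cdot4b$ columns. Call $(c,c')\in W\times W$ *bad* if one of the two disturbs the other. Then

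$$\#\{\text{bad pairs}\}\le8\cdot3^r\,b\,m.\tag{4.2.3}$$

*Joining two ladders.* Let $S\times T=S_{UV}\times T_{UV}$ be thick. Every subset of $S$ with at least $|S|/2$ elements carries a ladder of length $2^{r-1}$ for the lists $\Lambda_U$. Removing such ladders one after another, we find at least $|S|/2^r$ of them with disjoint sets of columns. In the same way $T$ carries at least $|T|/2^r$ such ladders for the lists $\Lambda_V$.

Take one ladder from each family, and suppose that no column of the first forms a bad pair with a column of the second. Let $(c,x)$ belong to the first and $(c',x')$ to the second. Since $c'\in R_U\setminus z_U$ and $c$ does not disturb $c'$, we have $c'\notin x$. Since $c\in R_V\cap z_V$ and $c'$ does not disturb $c$, we have $c\in x'$. So the first ladder followed by the second is a ladder of length $2^r$ carried by $Z$, contrary to assumption.

Every thick rectangle thus contains at least $|S||T|/4^r$ bad pairs. Summing over the thick rectangles and using (4.2.3) gives

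$$\frac{m^2}{4\cdot4^r}\le9\cdot8\cdot3^r\,b\,m,$$

that is, $m\le288\cdot12^r\,b$. This contradicts (4.2.1). q.e.d.

**4.3. Proof of Theorems 1.4 and 1.5.**
One published result is needed, to bound the length of a chain. A family of sets *shatters* a set if it cuts out every subset of it.

**4.3.1. Theorem** (Haussler [6]). *Suppose that a family of subsets of a finite set $B$ shatters no set of more than $v$ elements, and that any two members differ in at least $Q$ elements, where $1\le Q\le|B|$. Then the family has at most $e(v+1)(2e|B|/Q)^v$ members.*

Put $s=s(A)$ and $t=\lceil\log(2s+3)\rceil$. I claim that

$$\delta(A)\le1+25t^2.\tag{4.3.2}$$

This is clear for $s=0$. So let $s\ge1$, which gives $t\ge3$. By Lemma 3.2 it suffices to prove $\log N\le25t^2$ whenever a set of weight $N$ is crossed by a chain with steps of weight at most 1.

Decreasing the weights slightly does not lengthen any step, so it is enough to treat rational weights. We may also assume $N\ge16$. Let $Q$ be a common denominator. Replace each column $y$ of the crossed set by $Qw(y)$ copies, and delete the other columns. This creates no staircase longer than $s$. We obtain a set $B$ of $NQ$ columns that is crossed by a chain whose steps change at most $Q$ columns.

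Take a shortest such chain. Its even numbered rows differ pairwise in more than $Q$ columns, since otherwise it could be shortened. A shattered set of size $v$ gives a staircase of length $v$, so 4.3.1 applies with $v=s$. The number of steps is therefore at most

$$2e(s+1)(2eN)^s\le N^{3s}.$$

Thus the chain is admissible with $h=\lceil3s\log N\rceil\le2^{t+1}\log N$.

There is no ladder of length $2^t\ge2s+3$, for that would give a staircase of length $s+1$. Proposition 4.2, with $r=t$ and $Z=B$, now shows that $N<M^t$. For $\lambda=\log N$ this gives

$$\lambda<t\,(15t+12+\log\lambda)\le19t^2+t\log\lambda .$$

If $\lambda\ge25t^2$, then $\log\lambda\le\sqrt\lambda$, and the right hand side is at most $\frac{19}{25}\lambda+\frac15\lambda<\lambda$. So $\lambda<25t^2$, which proves (4.3.2).

For $s\ge1$ we have $2s+3\le5s$, so that $t\le\log s+3.4$. With (1.3.2) and (4.3.2) this proves Theorem 1.5.

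Finally, (1.3.2) gives $2s(A^T)+3\le7\cdot2^{\delta(A)}$. Applying (4.3.2) to $A^T$ we find

$$\delta(A^T)\le1+25\,(\delta(A)+3.9)^2\le25\,(\delta(A)+4)^2 .$$

This is Theorem 1.4. q.e.d.

## 5. The exponent cannot be lowered.

The examples are routes. Running a route first on one set and then on a second doubles the number of columns, but it also doubles the longest staircase. To prevent this, the idle half is covered with sparse random noise, which is renewed after every step. The renewal must itself be done one column at a time, and for that a smaller route of the same kind is used.

**5.1. The width of a family of rows.**
Let $F$ be a family of rows. View each column as a 0/1 function on $F$, and adjoin the constant functions $\mathbf 0$ and $\mathbf 1$ as two extra columns. Given a weighting $\nu$ of the rows, a *passage* is a sequence of columns from $\mathbf 0$ to $\mathbf 1$ in which consecutive columns differ on rows of total weight at most 1. We can always arrange that no column occurs twice in it.

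The *width* $\omega(F)$ is the supremum of $\nu(F)$ over the weightings that have a passage. Clearly $\kappa(F^T)\le\omega(F)$. By Lemma 3.2,

$$2^{\delta(F^T)}\le\max\{1,2\omega(F)\}.\tag{5.1.1}$$

The following facts are immediate and will be used freely.

(a) If $\nu$ has a passage, then $\nu(E)\le\omega(E)$ for every subfamily $E$. Hence width is subadditive. It is also monotone, and a single row has width 1.

(b) Width is not increased by repeating rows, deleting columns, adding constant columns, or complementing all entries.

Fix an integer $L\ge2^{26}$, and put

$$q=2^{5L},\qquad J=L^2,\qquad \eta=4/L.\tag{5.1.2}$$

**5.2. Lemma** (noise). *Let $Y_1$ have $n$ elements. Suppose that the positive integers $n_0,\ell$ satisfy*

$$n_0\ge2^{4L},\qquad n\le2^{L-1}n_0,\qquad \log n\le J,\qquad \log\ell\le2^{3L}.\tag{5.2.1}$$

*Then there are subsets $Z_0,\dots,Z_\ell$ of $Y_1$, with $Z_0=Z_\ell=\emptyset$, such that:*

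*(i) $|Z_i|\le n_0$ for all $i$;*

*(ii) every $C\subset Y_1$ with $|C|=q$ is disjoint from $Z_i$ for at most $q+1$ indices $i$;*

*(iii) for every such $C$ and every set $I$ of $J$ indices, $\sum_{i\in I}|C\cap Z_i|\le\eta Jq$.*

*Proof.* Put each element of $Y_1$ into each of $Z_1,\dots,Z_{\ell-1}$ independently with probability $p=2^{-L-2}$. The probabilities that (i), (ii), (iii) fail are respectively at most

$$\ell\binom{n}{n_0}p^{n_0}\le\ell\,(e/8)^{n_0}\le2^{\,2^{3L}-2^{4L}},$$

$$\ell^qn^q(1-p)^{q^2}\le2^{\,q(2^{3L}+L^2-2^{4L-2})},$$

$$(\ell+1)^Jn^q\,2^{Jq}p^{\eta Jq}\le2^{3Jq-4Jq}.$$

Their sum is less than 1. q.e.d.

**5.3. Lemma** (doubling). *Let $F$ be a route with $n_0$ columns and $\ell_0$ rows, and let $G$ be a route with $n$ columns and $\ell$ rows, where (5.2.1) holds. Then there is a route $G'$ with $2n$ columns and $4\ell_0\ell$ rows such that*

$$\omega(G')\le(1+4\eta)\,\omega(G)+4J\,\omega(F)+12q.\tag{5.3.1}$$

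*Proof.* Let $G=(g_1,\dots,g_\ell)$ be a route on $Y_0$, and let $Y_1$ be a disjoint copy of $Y_0$. Take sets $Z_i\subset Y_1$ from Lemma 5.2.

*The construction.* The *first phase* consists of $\ell$ groups of rows. Group $i$ starts at $g_i\cup Z_{i-1}$. It first adds the elements of $Z_i\setminus Z_{i-1}$, by following a copy of $F$ restricted to that many columns. This is possible by 5.2(i). It then removes the elements of $Z_{i-1}\setminus Z_i$, by following another such copy backwards. It ends at $g_i\cup Z_i$.

Each group has $2\ell_0$ rows and width at most $2\omega(F)$. For a row of group $i$, the part in $Y_1$ is contained in $Z_{i-1}\cup Z_i$ and contains one of $Z_{i-1}$ and $Z_i$.

The first phase leads from $\emptyset$ to $Y_0$. To obtain the *second phase*, interchange $Y_0$ and $Y_1$ in the first, complement every row, and reverse the order. This leads from $Y_0$ to $Y_0\cup Y_1$. The two phases together form the route $G'$.

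*One phase.* Let $E$ be a subfamily of the first phase, and let $g$ be the width of its restriction to the columns $Y_0$. I claim that

$$\omega(E)\le2J\omega(F)+(1+4\eta)(g+q).\tag{5.3.2}$$

Let $\nu$ be a weighting of $E$ that has a passage, and let $m$ be its total weight. We may assume $m\ge2J\omega(F)$. Let $a_im$ be the weight in group $i$. Then $\sum a_i=1$ and $a_i\le1/J$. So $(a_i)$ is a convex combination of uniform distributions on sets of $J$ indices. By 5.2(iii), for every $C\subset Y_1$ with $|C|=q$,

$$\sum_{y\in C}\nu\{x:y\in x\}\le m\sum_ia_i\bigl(|C\cap Z_{i-1}|+|C\cap Z_i|\bigr)\le2\eta qm.$$

Call $y\in Y_1$ *heavy* if $\nu\{x:y\in x\}>2\eta m$. It follows that fewer than $q$ columns are heavy.

Take a passage without repetitions. Let $y$ be the last column in it that is either $\mathbf 0$ or a non-heavy column of $Y_1$. Discard the rows on which $y$ equals 1. For each heavy column in the passage, also discard the rows on which it differs from its predecessor. The discarded weight is at most $2\eta m+q$.

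On the remaining rows $y$ equals $\mathbf 0$, and each later heavy column equals its predecessor and can be omitted. Starting from $y$, we get a passage that uses only constant columns and columns of $Y_0$. Hence $(1-2\eta)m-q\le g$. Since $(1-2\eta)^{-1}\le1+4\eta$, this proves (5.3.2).

In particular, by symmetry,

$$\omega(\text{either phase})\le2J\omega(F)+(1+4\eta)\omega(G)+2q.\tag{5.3.3}$$

*Rows that are constant on $q$ noisy columns.* Let $C\subset Y_1$ with $|C|=q$, and let $E_C$ consist of the rows of the first phase that are constant on $C$.

If a row of group $i$ is disjoint from $C$, then so is $Z_{i-1}$ or $Z_i$. By 5.2(ii) this happens for at most $2q+2$ groups. If a row of group $i$ contains $C$, then $C\subset Z_{i-1}\cup Z_i$. By 5.2(iii) and $2\eta<1$ this happens for fewer than $J$ groups.

So $E_C$ meets at most $3q$ groups, and its restriction to $Y_0$ has at most $3q$ different rows. By (5.3.2),

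$$\omega(E_C)\le2J\omega(F)+8q.\tag{5.3.4}$$

The same holds for the second phase and sets $C\subset Y_0$.

*Both phases.* Let $\nu$ be a weighting of $G'$ with a passage, again without repetitions. Every row changes value at some step of the passage. So if there are at most $2q$ steps, then $\nu(G')\le2q$.

Otherwise take $2q$ consecutive columns of the passage other than its two ends. Some $q$ of them lie in the same half, and by symmetry we may suppose that they form a set $C\subset Y_1$. The rows that are not constant on $C$ change value within this stretch of the passage, so their weight is at most $2q$. Every other row belongs to $E_C$ or to the second phase. Adding $2q$, (5.3.3) and (5.3.4) gives (5.3.1). q.e.d.

**5.4. Proof of Theorem 1.6.**
Let $F_0$ be the staircase of length $2^{4L}$, regarded as a route. It has $2^{4L}+1$ rows, so $\omega(F_0)\le q$. To obtain $F_{j+1}$, start from $G=F_j$ and apply Lemma 5.3 $L$ times in succession, always with $F=F_j$. Continue up to $F_u$, where $u=\lfloor L/\log L\rfloor$.

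The route $F_j$ has $2^{(j+4)L}$ columns. Its number of rows $\ell_j$ satisfies

$$\log\ell_{j+1}=\log\ell_j+L(2+\log\ell_j)\le L^2\log\ell_j .$$

Throughout the construction we therefore have

$$\log\ell\le L^{2u}(4L+1)\le2^{3L},\qquad\log n\le(u+4)L\le J .$$

The other two conditions of (5.2.1) hold by construction. So Lemma 5.3 applies each time.

Since $(1+4\eta)^L\le e^{16}$, inequality (5.3.1) gives

$$\omega(F_{j+1})\le e^{16}\bigl((1+4L^3)\,\omega(F_j)+12Lq\bigr).$$

As $L\ge2^{26}>5e^{16}$, induction yields $\omega(F_j)\le L^{4j}q$. For $A=F_u$ this means $\omega(A)\le2^{9L}$.

By (5.1.1), $\delta(A^T)\le9L+1$. By (1.3.2), $s(A)\le2^{9L+1}+1\le2^{10L}$. On the other hand, $A$ is a route on $2^{(u+4)L}$ columns, so unit weights give

$$\delta(A)\ge(u+4)L\ge L^2/\log L.$$

q.e.d.

**5.5. Proof of Corollary 1.7.**
A route on $N$ elements has $\delta\ge\log N$, so the first statement follows from Theorem 1.5. For the second, take the least $L\ge2^{26}$ with $L^2/\log L\ge\log N$, and restrict the route of 5.4 to $N$ of its columns. Its staircases have length at most $2^{10L}$, and $L=O(\sqrt{\log N\log\log N})$. q.e.d.

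## 6. General tree metrics.

Besides hierarchies, [7] considers approximation by the path metric of an arbitrary edge-weighted tree. For this wider class there is no duality, even when all weightings are allowed.

**6.1. Proposition.** *For every $n\ge1$ there is a 0/1 matrix with the following two properties. For every weighting of the rows, the columns are within Lipschitz distance $\log3$ of a tree metric. For unit weights, the rows are at Lipschitz distance at least $\log n$ from every tree metric.*

*Proof.* The columns are $u_1,\dots,u_n,v_1,\dots,v_n$. For each lattice point $(a,b)$ on the boundary of the square $[0,n]^2$ there is a row $\{u_1,\dots,u_a,v_1,\dots,v_b\}$.

The statement about the rows is the familiar fact that a cycle is far from a tree, cf. [11]. Suppose that $d\le d_T\le Kd$ for a tree $T$. For each side of the square, the paths in $T$ between consecutive rows on that side make up a subtree. Subtrees of adjacent sides meet. The intersection graph of a family of subtrees has no chordless cycle of length four [1], so the subtrees of two opposite sides meet as well. A common point is within $K/2$ of a row on each of these sides. Such rows are at distance at least $n$, so $K\ge n$.

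Now let $d$ be the distance between columns for any weighting of the rows. Complementing a row does not change $d$. After complementing the rows with $a=n$ or $b=n$, every row is an initial or final segment of the $u_i$ or of the $v_j$. So the $u_i$ lie isometrically on a line, and so do the $v_j$. Moreover, if $o$ is an added zero column, then

$$d(u_i,v_j)=d(u_i,o)+d(o,v_j).$$

Make a tree $T$ from the two lines by joining $o$ to its nearest column $u_*$ on the first and its nearest column $v_*$ on the second, with edges of lengths $d(o,u_*)$ and $d(o,v_*)$. Then

$$d(o,u_i)\le d_T(o,u_i)=d(o,u_*)+d(u_*,u_i)\le3\,d(o,u_i),$$

and likewise for the $v_j$. Hence $d\le d_T\le3d$. q.e.d.

## 7. Open problems.

A. The largest value of $\delta(A^T)$ for $\delta(A)\le\delta$ lies, for large $\delta$, between constant multiples of $\delta^2/\log\delta$ and $\delta^2$. I have not been able to determine its exact order.

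B. The matrices of section 5 contain a great deal of random noise. Is $\delta(A^T)=O(1+\delta(A))$ for matrices of bounded Vapnik–Chervonenkis dimension?

C. Theorem 1.4 transfers the existence of good hierarchies, and single link clustering then finds them on each side. How much of the tree of key words can be read off from trees of documents for a few well chosen weightings?
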